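# The Calibration Frontier of Gaffke's Bound in Finite PAC–Bayes Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC–Bayes bound evaluated at its prior is a test-set bound, and one would like it to match a good one. Gaffke's bound is a natural target: it is deterministic, valid for losses in $[0,1]$, and equal to Clopper–Pearson on binary data. Matching it was known to force some posterior widths above order $N^{-1/2}$, with no matching upper bound. We determine the cost in fixed finite loss models with a positive prior. If the prior-averaged loss takes at least two values below one, the optimal width at a posterior $Q$ is $(s(Q)+o(1))\sqrt{(\log N)/N}$, where $s(Q)$ is an explicit residual standard deviation. One rule with finite-sample coverage equals Gaffke's bound at the prior on every sample and attains this width for all such laws and all posteriors. If the prior-averaged loss takes exactly two values and the larger is one, the optimal width has an explicit limit that can be positive. On one such task, every valid rule that matches Gaffke's bound assigns the bound one to a classifier of arbitrarily small positive risk, with probability tending to one. The proofs rest on a second-order estimate of the coverage of Gaffke's bound and a lower bound on the failure probability it leaves unused near degenerate laws.

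## 1 Introduction

Test-set bounds certify a predictor chosen before the data are seen. PAC–Bayes bounds certify all posteriors on one event, so the predictor may be chosen afterwards (McAllester, 1999; Seeger, 2002). Can the second guarantee be added without weakening the first? Foong et al. (2021) asked this for the Clopper–Pearson (CP) bound. The loss averaged over a mixed prior is usually not binary, so the question needs a benchmark for fractional observations.

Anonymous (2027) studies two benchmarks. The first rounds the observations at random and applies CP. For this benchmark, that paper finds the limiting optimal width and shows that exact recovery can prevent learning.

The second is the bound of Gaffke (2005), which needs no randomization. Here the known results are far apart. The construction in their Proposition 79 never certifies a posterior below the prior's bound. The converse in their Theorem 80 shows that $\sqrt N$ times a width quantile diverges for certain fixed posteriors. The matching frontier is left open.

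We find that the answer depends on the support of the prior-averaged loss. The following results hold for a fixed finite set of loss vectors and a positive prior.

- **A finite-sample collapse.** On a two-classifier task, exact recovery forces the bound for the empirical risk minimizer to equal one as soon as it makes a single error (Theorem 1).
- **Matching widths with the sharp constant.** If the prior-averaged loss takes two distinct values below one, we determine the optimal width for every calibration tolerance $o(N^{-1/2})$, including zero. Both bounds are uniform over posteriors, so they cover data-dependent selection (Theorem 3).
- **A classification of all laws.** At zero tolerance, one rule is consistent at every law except certain two-valued ones, where it attains the optimal limit (Theorem 4).
- **The unused coverage of Gaffke's bound.** We show that its failure probability is $\delta-\Theta(N^{-1/2})$ under every fixed law on $[0,1]$ with two support points below one (Theorem 5).

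### 1.1 Related Work

The calibration problem comes from Anonymous (2027). We reuse three of its ideas: subtracting prior failures from the coverage budget, placing an alternative law just above a CP threshold, and maximizing risk over a confidence set with a total-variation floor. Its learning rules for mixed-prior calibration obtain their testing budget from a positive tolerance. Ours obtains the budget from the benchmark itself, separately for each candidate law.

Learned-Miller & Thomas (2019) studied Gaffke's confidence bound and singled out the two-valued laws above as *half-Bernoulli*. Vlassis & Thomas (2026) proved its validity in general. Ming et al. (2026) proved first-order efficiency and inadmissibility, and Bissias & Learned-Miller (2026) proved optimality for the ordering of samples that the bound induces. These results do not quantify the unused failure probability under a given law, which is what determines posterior width.

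Our expansion is related to that of Weng (1989) for the Bayesian bootstrap. Its lattice term goes back to Esseen (1945), and we control it with the smoothing inequality of Prawitz (1972).

## 2 Preliminaries and Problem Setup

Fix $\delta\in(0,1)$, a set $\mathcal Z\subset[0,1]^M$ of $J<\infty$ loss vectors, and a prior $P$ with positive coordinates. Binary-loss libraries correspond to $\mathcal Z=\{0,1\}^M$. The sample $S=(Z_1,\dots,Z_N)$ is i.i.d., with empirical law $\widehat D$. For a law $E$ on $\mathcal Z$ and a posterior $Q$, put
$$L_E(Q)=\mathbb E_E[Q\cdot Z],\qquad \widehat L(Q)=L_{\widehat D}(Q),\qquad X=P\cdot Z,\qquad \mu_E=L_E(P).$$

**Gaffke's bound.** Let $(W_0,\dots,W_N)$ be uniform on the simplex. Given the sample, $G$ is the $(1-\delta)$-quantile of $W_0+\sum_{i\ge1}W_iX_i$. It is nondecreasing in each $X_i$. This Dirichlet average has mean $(1+\sum_iX_i)/(N+1)$ and variance at most $1/(4(N+2))$. Chebyshev's inequality therefore gives, on every sample,
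$$|G-\widehat L(P)|\le C_\delta/\sqrt N. \tag{1}$$

For independent unit exponentials $\xi_i$, define
$$p_\mu(x_0,\dots,x_N)=\Pr\Big\{\sum_{i=0}^N(x_i-\mu)\xi_i\ge0\Big\}.$$
For $\mu\in[0,1]$, we have $G<\mu$ exactly when $p_\mu(1,X_1,\dots,X_N)<\delta$. We use the theorem of Vlassis & Thomas (2026) in the following form. If $X_1,\dots,X_N\le b$ are independent with common mean $\mu<b$, not necessarily identically distributed, then
$$\Pr\{p_\mu(b,X_1,\dots,X_N)\le t\}\le t\qquad(0\le t\le1). \tag{2}$$
This is their statement applied to the variables $(b-X_i)/(b-\mu)$.

**Calibrated rules.** For $\epsilon\ge0$, let $\mathcal G_N(\epsilon)$ be the class of functions $U(S,Q)\in[0,1]$ such that:

1. under every law $E$ on $\mathcal Z$, $\Pr_E\{L_E(Q)\le U(S,Q)\text{ for all }Q\}\ge1-\delta$;
2. $U(S,P)\le G+\epsilon$ on every sample.

Rules may use all individual losses. The *width* at $Q$ is $U(Q)-\widehat L(Q)$. The *slack* of the benchmark is
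$$\alpha_N(E,\epsilon)=\delta-\Pr\nolimits_E\{G+\epsilon<\mu_E\}.$$
It is nonnegative by (2) and nondecreasing in $\epsilon$. It depends only on the law $\nu$ of $X$, so we also write $\alpha_N(\nu,\epsilon)$.

**Three kinds of laws.** A law is *regular* if the support of $X$ contains two distinct points below one. It is *critical* if that support is $\{a,1\}$ with $a<1$. Under every other law, $X$ is constant.

## 3 A Fixed Task on Which Exact Recovery Prevents Learning

Since $P$ is positive, $X=1$ only at the all-one vector $\mathbf 1$. For a value $a<1$ of $X$, put
$$\mathcal Z_a=\{z\in\mathcal Z:P\cdot z=a\},\qquad \bar\ell_a(Q)=\max_{z\in\mathcal Z_a}Q\cdot z.$$
For $k<N$, let $\mathrm{CP}(k)$ be the solution $q$ of $\Pr\{\mathrm{Bin}(N,q)\le k\}=\delta$, and let $\mathrm{CP}(N)=1$.

**Theorem 1 (Collapse after one shared error).** *Suppose $\mathbf 1\in\mathcal Z$ and $U\in\mathcal G_N(0)$. If $S$ contains $k\ge1$ copies of $\mathbf 1$ and its other entries lie in $\mathcal Z_a$, then for every $Q$,*
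$$U(S,Q)\ge c+(1-c)\,\bar\ell_a(Q),\qquad c=\mathrm{CP}(k-1).$$

Take $\mathcal Z=\{0,1\}^2$, $P=(1/2,1/2)$, and
$$D_\rho=(1-\rho)\delta_{(0,1)}+\rho\,\delta_{(1,1)}.$$
The posterior $Q=(1,0)$ always minimizes empirical risk, has risk $\rho$, and has $\mathrm{KL}(Q\|P)=\log2$. However, $\bar\ell_{1/2}(Q)=1$. Its bound therefore equals one with probability at least $1-(1-\rho)^N$.

Thus removing the evaluation randomness does not remove the obstruction of Anonymous (2027, Theorem 5). Calibration is one-sided, so the conclusion also applies to every benchmark that improves on Gaffke's.

## 4 The Optimal Width

### 4.1 A Rule That Spends the Slack

We test each law $E$ at level $\alpha_N(E,\epsilon)$. Let $\widehat D'$ be the empirical law of an independent size-$N$ sample from $E$, and define
$$\pi(E;S)=\Pr\{\mathrm{KL}(\widehat D'\|E)\ge \mathrm{KL}(\widehat D\|E)\mid S\},$$
$$\mathcal C_N=\{E:\ \mu_E\le G+\epsilon,\ \ \pi(E;S)>\alpha_N(E,\epsilon)\},$$
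$$U_N^*(Q)=\max\Big\{\sup_{E\in\mathcal C_N}L_E(Q),\ [G-\mathrm{TV}(P,Q)]_+\Big\}. \tag{3}$$
An empty supremum is zero.

**Proposition 2 (Coverage and recovery).** *For all $N\ge1$ and $\epsilon\ge0$, $U_N^*\in\mathcal G_N(\epsilon)$. At $\epsilon=0$, $U_N^*(P)=G$ on every sample.*

*Proof.* Under $E$, the two conditions defining $\mathcal C_N$ fail with probabilities $\delta-\alpha_N(E,\epsilon)$ and at most $\alpha_N(E,\epsilon)$. When both hold, every posterior is covered. Also, $G\le U_N^*(P)\le G+\epsilon$ by construction. ∎

### 4.2 Matching Bounds at Regular Laws

Let $\epsilon_N\ge0$ with $\sqrt N\epsilon_N\to0$. For large $N$, define
$$\Lambda_N=-\log\big(N^{-1/2}+\sqrt N\epsilon_N\big),\qquad r_N=\sqrt{2\Lambda_N/N}.$$
Then $\Lambda_N\to\infty$. Put
$$s_D(Q)=\min_{\beta\ge0}\sqrt{\mathrm{Var}_D(Q\cdot Z-\beta X)}.$$
This measures the part of the posterior's loss that no nonnegative multiple of the prior's loss explains.

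**Theorem 3 (Optimal width).** *Fix a law $D$ on $\mathcal Z$ and a tolerance sequence as above.*

*(i) If $X$ is not constant under $D$, then for all rules $U_N\in\mathcal G_N(\epsilon_N)$ and every $\eta>0$,*
$$\Pr\nolimits_D\big\{U_N(Q)-\widehat L(Q)\ge(s_D(Q)-\eta)\,r_N\text{ for all }Q\big\}\longrightarrow1.$$

*(ii) If $D$ is regular, the rule (3), which does not depend on $D$, satisfies*
$$\sup_Q\left|\frac{U_N^*(Q)-\widehat L(Q)}{r_N}-s_D(Q)\right|\xrightarrow{\ p\ }0.$$

**Precision beyond $1/N$ is free.** Exact recovery gives $r_N=\sqrt{(\log N)/N}$. For $\epsilon_N=N^{-c}$ with $c>1/2$,
$$r_N\sim\sqrt{\min\{2c-1,1\}\,(\log N)/N}.$$
At regular laws the leading cost therefore stops growing at tolerance $1/N$. Under randomized CP calibration it can continue to grow to a positive constant (Anonymous, 2027, Theorem 6).

**A low-risk example.** Corollary 81 of that paper puts masses $\rho,\rho,1-2\rho$ on $(1,0),(0,1),(0,0)$, with $0<\rho<1/2$ and a uniform prior. This law is regular, and $s_D^2=\rho/2$ at both point posteriors. The optimal width under exact recovery is therefore
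$$(1+o(1))\sqrt{\rho\log N/(2N)},$$
also for the posterior chosen by empirical risk minimization. Without calibration, a union bound gives $O(N^{-1/2})$.

**Comparison with PAC–Bayes-kl.** At a fixed posterior with risk $L\in(0,1)$, the bound of Maurer (2004) has width asymptotic to $\sqrt{L(1-L)(\log N)/N}$. Since $s_D(Q)^2\le L(1-L)$, our exactly calibrated rule is no wider to leading order at regular laws. The constants agree for a binary-loss classifier whose loss is not positively correlated with $X$. In that case Maurer's $\log\sqrt N$ term is precisely the cost of recovery.

*Proof idea.* Near a regular law the slack has order $e^{-\Lambda_N}$. A test at that level can reject alternatives beyond relative entropy about $\Lambda_N/N$, and no closer ones. The benchmark already rejects those that appreciably increase prior risk. Maximizing posterior risk over the rest gives $s_D(Q)r_N$. The main difficulty is to reject distant laws, whose slack can be arbitrarily small (Appendix D).

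### 4.3 All Laws Under Exact Recovery

Call a sequence of rules *consistent at $D$* if $\sup_Q|U_N(Q)-L_D(Q)|\to0$ in probability.

**Theorem 4 (Classification).** *Let $\epsilon_N=0$. The rule (3) is consistent at every law that is not critical. At a critical law with values $\{a,1\}$ and $\rho=D(X=1)$,*
$$U_N^*(Q)\xrightarrow{\ p\ }\rho+(1-\rho)\,\bar\ell_a(Q)\quad\text{uniformly in }Q,$$
*and no rules in $\mathcal G_N(0)$ have a smaller limit. Consequently, rules in $\mathcal G_N(0)$ can be consistent at every law if and only if $\mathbf 1\notin\mathcal Z$ or $z\mapsto P\cdot z$ is injective on $\mathcal Z$.*

On the task of Section 3, the optimal limiting bound for the first classifier is zero at $\rho=0$ and one at every $\rho>0$.

## 5 The Slack of Gaffke's Bound

Let $\nu$ be a law on $[0,1]$ with variance $\sigma^2>0$. Its *span* $h$ is the largest number such that $\nu$ is carried by a translate of $h\mathbb Z$, with $h=0$ for a nonlattice law. For independent copies $Y,Y'$ of $1-X$, set
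$$H=\frac{\mathrm{Cov}(Y,Y^2)}{\sigma^2}=\frac{\mathbb E[(Y-Y')^2(Y+Y')]}{\mathbb E[(Y-Y')^2]}.$$
On $\{Y\ne Y'\}$ we have $Y+Y'\ge|Y-Y'|\ge h$, and the first inequality is strict when both variables are positive. Hence $H>h$ for regular laws, whereas $H=h=1-a$ for critical laws.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z_\delta=\Phi^{-1}(1-\delta)$.

**Theorem 5 (Second-order coverage).** *Let $\nu_N\to\nu$ weakly on $[0,1]$ with $\sigma>0$, and let $0\le\epsilon_N=o(N^{-1/2})$. Then*
$$\left|\alpha_N(\nu_N,\epsilon_N)-\frac{\varphi(z_\delta)}{\sigma}\Big(\frac{H}{2\sqrt N}+\sqrt N\epsilon_N\Big)\right|\le\frac{\varphi(z_\delta)\,h}{2\sigma\sqrt N}+o(e^{-\Lambda_N}).$$
*In particular, the slack is $O(e^{-\Lambda_N})$, and it is $\Theta(e^{-\Lambda_N})$ if $\nu$ is regular.*

At zero tolerance, this gives no positive lower bound as $\nu_N$ approaches a critical or constant law. The next result covers those limits.

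**Proposition 6 (Slack near degenerate laws).** *Let $\nu_N$ be laws on a fixed finite set $\mathcal X\subset[0,1]$ whose means satisfy $\limsup\mu_N<1$. Fix distinct $x,x'\in\mathcal X\setminus\{1\}$, and suppose $m_N=\min\{\nu_N(x),\nu_N(x')\}>0$. For every $\eta\in(0,1)$ there is $C<\infty$ such that, for all large $N$,*
$$\alpha_N(\nu_N,0)\ge e^{-CN}m_N^{\eta N}.$$

If both values occur with frequency at least $c>0$, a sample has likelihood at most $m_N^{cN}$. Taking $\eta$ well below $c$ shows that the slack suffices to reject laws with small $m_N$.

## 6 Discussion and Conclusion

In finite models, the price of recovering Gaffke's bound is set by the coverage that the bound leaves unused. At regular laws this amount has order $N^{-1/2}$, which permits learning at rate $\sqrt{(\log N)/N}$ and fixes the optimal constant. Near critical laws it can be arbitrarily small at every sample size, and learning can fail completely.

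The width results fix the model and the data law before taking limits. We do not determine the rate when $X$ is constant, or the optimal width at critical laws under positive tolerance. We also do not claim an efficient algorithm for the optimization in (3).

## Proof Guide and Notation

Appendix A proves the collapse. Appendices B and C prove the two slack estimates, and Appendix D derives the width theorems from them. Asymptotic statements apply equally along subsequences of sample sizes. Unspecified positive constants $c,C$ do not depend on $N$ and may change between lines.

## A The Failure Budget and the Collapse

Let $U\in\mathcal G_N(\epsilon)$. On $\{G+\epsilon<\mu_E\}$, the rule fails to cover the prior's risk under $E$. Simultaneous coverage therefore implies
$$\Pr\nolimits_E\{G+\epsilon\ge\mu_E,\ \ U(Q)<L_E(Q)\text{ for some }Q\}\le\alpha_N(E,\epsilon). \tag{4}$$

*Proof of Theorem 1.* On a sample from $\mathcal Z_a\cup\{\mathbf 1\}$ with $j$ copies of $\mathbf 1$, the Dirichlet average is distributed as $a+(1-a)\mathrm{Beta}(j+1,N-j)$, read as one when $j=N$. Thus $G=a+(1-a)\mathrm{CP}(j)$.

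Let $R$ be a law with support $\mathcal Z_a$. For $c<q<\mathrm{CP}(k)$, put $E_q=q\delta_{\mathbf 1}+(1-q)R$. Under $E_q$, the event $G<\mu_{E_q}$ is the event $j\le k-1$. Hence
$$\alpha_N(E_q,0)=\delta-\Pr\{\mathrm{Bin}(N,q)\le k-1\}\longrightarrow0\qquad(q\downarrow c).$$

The given sample $S$ satisfies $G\ge\mu_{E_q}$. Its probability under $E_q$ has a positive limit, because $0<c<1$. For $q$ close to $c$, (4) therefore forces $U(S,Q)\ge L_{E_q}(Q)$. Let $q\downarrow c$, and then let $R$ tend to a point mass at a maximizer of $Q\cdot z$ on $\mathcal Z_a$. ∎

## B Second-Order Coverage

*Proof of Theorem 5.* Write $z=z_\delta$ and $\epsilon=\epsilon_N$. Let $\mu_N,\sigma_N^2$ be the mean and variance of $\nu_N$, and let $\mu\in(0,1)$ be the mean of $\nu$. Put
$$y_i=\mu_N-X_i,\qquad \gamma=1-\mu,\qquad \tau=\mathbb E_\nu(\mu-X)^3.$$
Then $H=2\gamma+\tau/\sigma^2$. Call $G+\epsilon<\mu_N$ a *failure*.

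**Step 1: the Dirichlet quantile.** Set $v_0=\mu_N-\epsilon-1$ and $v_i=y_i-\epsilon$ for $i\ge1$. For large $N$, all $|v_i|\le1$. Failure means that $\Pr_\xi\{\sum_iv_i\xi_i\le0\}<\delta$.

Fix the sample, and let $A,V,B$ be the sums of $v_i,v_i^2,v_i^3$ over $0\le i\le N$. Then $|B|\le V$ and $\sum_iv_i^4\le V$. The characteristic function $\psi$ of $V^{-1/2}\sum_iv_i(\xi_i-1)$ satisfies
$$\log\psi(t)=-\frac{t^2}2+\frac{(it)^3B}{3V^{3/2}}+O(t^4/V)\qquad(|t|\le V^{1/7}).$$
For all $t$ and $V\ge8$, concavity of the logarithm gives
$$|\psi(t)|=\prod_i(1+t^2v_i^2/V)^{-1/2}\le(1+t^2/V)^{-V/2}\le(1+t^2/8)^{-4}.$$

On $|t|\le V^{1/7}$, the function $\psi$ differs from $e^{-t^2/2}\{1+(it)^3B/(3V^{3/2})\}$ by at most $C(t^4+t^6)e^{-t^2/2}/V$. On the complement, the integral of $|\psi(t)/t|$ is $O(1/V)$. Fourier inversion yields, with $w=A/\sqrt V$,
$$\Pr\nolimits_\xi\Big\{\sum_iv_i\xi_i\le0\Big\}=\Phi(-w)-\frac{B}{3V^{3/2}}(w^2-1)\varphi(w)+O(1/V).$$

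For large $V$ and $|w-z|\ge1$, the first term decides whether this is below $\delta$. On $|w-z|\le1$, the two explicit terms together have derivative $-\varphi(w)+O(V^{-1/2})$ in $w$. Hence the two inequalities
$$A>z\sqrt V-\frac{(z^2-1)B}{3V}\pm\frac C{\sqrt V} \tag{5}$$
are respectively sufficient and necessary for failure.

**Step 2: reduction to an independent sum.** By Hoeffding's inequality, outside an event of probability $O(N^{-2})$,
$$\Big|\sum_{i=1}^N(y_i^j-\mathbb Ey_i^j)\Big|\le\sqrt N\log N\qquad(j=1,2,3).$$
Uniformly on these samples, $V=\sum_iy_i^2+O(\log N)$ and
$$A=\sum_iy_i-N\epsilon-\gamma+o(1),\qquad \frac BV=\frac\tau{\sigma^2}+o(1),$$
$$\sqrt V=\sigma_N\sqrt N+\frac{\sum_i(y_i^2-\sigma_N^2)}{2\sigma_N\sqrt N}+o(1).$$

Define the i.i.d. centered variables
$$\zeta_i=y_i-\frac{z(y_i^2-\sigma_N^2)}{2\sigma_N\sqrt N}.$$
Their standard deviation is $\tilde\sigma_N=\sigma_N-z\tau/(2\sigma^2\sqrt N)+o(N^{-1/2})$. Let $R_N=\sum_i\zeta_i/(\tilde\sigma_N\sqrt N)$. By (5), outside the exceptional event, failure lies between two events $\{R_N>x_N^\pm\}$ with deterministic thresholds
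$$x_N^\pm=z+\frac{\sqrt N\epsilon}{\sigma}+\frac1{\sqrt N}\Big(\frac\gamma\sigma+\frac{z^2\tau}{2\sigma^3}-\frac{(z^2-1)\tau}{3\sigma^3}\Big)+o(e^{-\Lambda_N}). \tag{6}$$

**Step 3: smoothing.** Prawitz's inequality (see Pinelis, 2013, (2.2) and (2.7)) states that a distribution function $F$ with characteristic function $f$ satisfies, for all $T>0$ and $x$,
$$\Big|F(x)-\frac12-\frac{i}{2\pi}\,\mathrm{p.v.}\!\int_{-T}^Te^{-itx}f(t)K(t/T)\frac{dt}t\Big|\le\frac1{2T}\int_{-T}^Te^{-itx}f(t)\Big(1-\frac{|t|}T\Big)dt.$$
Here $K(u)=(1-|u|)\pi u\cot(\pi u)+|u|$, so $K(u)=1+O(u^2)$ on $(-1,1)$.

Fix $h'>h$ and take $T=2\pi\tilde\sigma_N\sqrt N/h'$. The variable $\zeta_1$ is uniformly bounded and converges in law to $\mu-X$. Its characteristic function thus converges locally uniformly to one whose modulus is below one on $0<|u|\le2\pi/h'$. Combining this with Taylor expansion at zero, the characteristic function $f_N$ of $R_N$ satisfies
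$$|f_N(t)|\le e^{-ct^2},\qquad \sqrt N\,|f_N(t)-e^{-t^2/2}|\le C|t|^3e^{-ct^2}\qquad(|t|\le T).$$
For each fixed $t$,
$$\sqrt N\{f_N(t)-e^{-t^2/2}\}\longrightarrow\frac{(it)^3\tau}{6\sigma^3}e^{-t^2/2}.$$

Replacing $K(t/T)$ by one costs $O(T^{-2})$. The right side of Prawitz's inequality is $\pi\varphi(x)/T+o(N^{-1/2})$. Dominated convergence therefore gives, uniformly in $x$,
$$\Big|\Pr\{R_N\le x\}-\Phi(x)+\frac{\tau(x^2-1)\varphi(x)}{6\sigma^3\sqrt N}\Big|\le\frac{h'\varphi(x)}{2\sigma\sqrt N}+o(N^{-1/2}).$$

Up to $O(N^{-2})$, the slack lies between the two numbers $\Pr\{R_N\le x_N^\pm\}-\Phi(z)$. After substituting (6), the coefficient of $\varphi(z)/\sqrt N$ is
$$\frac\gamma\sigma+\frac\tau{\sigma^3}\Big(\frac{z^2}2-\frac{z^2-1}3-\frac{z^2-1}6\Big)=\frac H{2\sigma}.$$
Letting $h'\downarrow h$ completes the proof. ∎

## C Slack Near Degenerate Laws

### C.1 Moving One Observation

Put $\kappa=\min\{\delta,1-\delta\}/4$.

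**Lemma 7 (Sensitivity).** *Let $\mu\in[0,1]$. Suppose $\mathbf x'\in[0,1]^{N+1}$ is obtained from $\mathbf x\in[0,1]^{N+1}$ by raising one coordinate by $d>0$. If $p_\mu(\mathbf x')<\delta$, then $p_\mu(\mathbf x)<\delta-\kappa d/\sqrt N$.*

*Proof.* Write $p,p'$ for the two probabilities. The corresponding sums are $T=T_0+v\xi$ and $T'=T_0+v'\xi'$, where $v'-v=d$ and $\xi,\xi',T_0$ are independent. Since $p'<1$, both sums have a negative coefficient and hence continuous distribution functions.

The variable $R=T_0+v\xi+v'\xi'$ has a log-concave density $f$ and variance at most $N+2$. The standard identity for convolution with an exponential gives
$$F_T=F_R+v'f,\qquad F_{T'}=F_R+vf.$$
Thus $f$ is continuous, $p'-p=d\,f(0)$, and $|1-F_R(0)-p'|\le f(0)$.

A log-concave density on the line satisfies $f\ge\min\{F_R,1-F_R\}/\sqrt{3\,\mathrm{Var}R}$ (Bobkov, 1999, Proposition 4.1). Therefore
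$$f(0)\ge\frac{\min\{p',1-p'\}}{1+\sqrt{3(N+2)}}\ge\frac{\min\{p',1-p'\}}{4\sqrt N}.$$
It follows that $p\le p'-d\min\{p',1-p'\}/(4\sqrt N)$. The right side is strictly increasing in $p'$, which proves the claim. ∎

For laws $\lambda_1,\dots,\lambda_N$ on $[0,1]$ with common mean $\mu<1$, define
$$\Delta(\lambda_1,\dots,\lambda_N)=\delta-\Pr\nolimits_{\lambda_1\otimes\cdots\otimes\lambda_N}\{G<\mu\}.$$
Exponents will denote repeated arguments. The function $\Delta$ is symmetric, affine in each argument, and nonnegative by (2). Consequently, if $\nu$ also has mean $\mu$ and $\nu\ge w_i\lambda_i$ as measures for each $i$, then
$$\alpha_N(\nu,0)\ge w_1\cdots w_N\,\Delta(\lambda_1,\dots,\lambda_N). \tag{7}$$

If $\lambda$ is supported in $[0,b]$ with $b<1$, then
$$\Delta(\lambda^N)\ge\kappa(1-b)/\sqrt N. \tag{8}$$
For $\mu<b$, apply Lemma 7 to coordinate zero and then use (2). For $\mu=b$, failure is impossible.

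### C.2 Proof of Proposition 6

We may assume $1\in\mathcal X$. Let $n=|\mathcal X|$, let $g$ be the smallest distance between its points, and put $w=n^{-2}$. We drop the index $N$ from $\nu_N,\mu_N,m_N$.

The laws on $\mathcal X$ with mean $\mu$ form a polytope with at most $n^2$ vertices, each supported on at most two points. Some vertex $\nu_*$ therefore satisfies $\nu\ge w\nu_*$.

It suffices to show that every subsequence has a further subsequence along which the claimed bound holds for some $C$. We may thus assume that the support of $\nu_*$ is fixed and that $\mu\to\mu_\infty<1$.

**Case 1: the support of $\nu_*$ omits one.** Equations (7) and (8) give $\alpha_N\ge w^N\kappa g/\sqrt N$.

In the remaining cases, $\nu_*=(1-q)\delta_a+q\delta_1$ with $0<q<1$. One of $x,x'$ differs from $a$. Call it $x$.

**Case 2: $a<x<1$.** On a sample from $\{a,1\}$ with $j$ ones, $p_\mu(1,X_1,\dots,X_N)$ equals $B(j)=\Pr\{\mathrm{Bin}(N,q)\le j\}$. Let $k\ge-1$ be the largest integer with $B(k)<\delta$. Then $\Delta(\nu_*^N)=\delta-B(k)$. If this is at least $\kappa g/\sqrt N$, (7) finishes the proof. Otherwise,
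$$B(k)>\delta-\kappa g/\sqrt N\ge3\kappa,\qquad 0\le k\le N-1. \tag{9}$$

Let $u(t)$ be the failure probability when $X_N=t$ and the other observations have law $\nu_*$. Then
$$u(a)-u(1)=\Pr\{\mathrm{Bin}(N-1,q)=k\}.$$
We claim that $u(x)=u(1)$. By monotonicity in $X_N$, the two failure events can differ only when the other observations contain exactly $k$ ones. In that case, failure at $X_N=x$ would imply $B(k)<\delta-\kappa g/\sqrt N$ by Lemma 7. This contradicts (9).

Obtain $\lambda$ from $\nu$ by splitting its atom at $x$ between $a$ and $1$ so as to preserve the mean. Then
$$\Delta(\nu_*^{N-1},\nu)=\Delta(\nu_*^{N-1},\lambda)+\nu(x)\frac{1-x}{1-a}\{u(a)-u(1)\}\ge mg\Pr\{\mathrm{Bin}(N-1,q)=k\}.$$
Binomial unimodality gives
$$\Pr\{\mathrm{Bin}(N,q)=k\}\ge\frac{\min\{B(k),1-B(k)\}}N\ge\frac{3\kappa}N.$$
Passing from $N$ to $N-1$ trials multiplies this probability by $(N-k)/(N(1-q))\ge1/N$. Hence (7) yields
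$$\alpha_N\ge3\kappa g\,w^{N-1}m/N^2.$$

**Case 3: $x<a$.** We first find a fixed $b\in\mathcal X$ with $b>\mu_\infty$ and $\nu(b)\ge cm$. If $\mu_\infty>a$, take $b=1$, since $\nu(1)\ge wq$ and $q$ has a positive limit. If $\mu_\infty=a$, use
$$\sum_{b>\mu}(b-\mu)\nu(b)=\sum_{b<\mu}(\mu-b)\nu(b)\ge gm.$$
Some $b>\mu>a$ has mass at least $gm/n$, and it is fixed along a further subsequence.

Let $\lambda$ be the law on $\{x,b\}$ with mean $\mu$. Then $\nu\ge cm\lambda$ for some $c\in(0,1]$, and $\lambda(x)$ has a positive limit. The mixture
$$\nu'=(1-\eta/2)\nu_*+(\eta/2)\lambda$$
converges to a law that charges both $a$ and $x$. This limit is regular, so Theorem 5 gives, for some $c'>0$ and large $N$,
$$\frac{c'}{\sqrt N}\le\alpha_N(\nu',0)=\mathbb E\,\Delta(\lambda^I,\nu_*^{N-I}),\qquad I\sim\mathrm{Bin}(N,\eta/2).$$

Since $\Delta\le1$ and $\Pr\{I>\eta N\}$ is exponentially small, some $j\le\eta N$ satisfies $\Delta(\lambda^j,\nu_*^{N-j})\ge c'/(2\sqrt N)$. By (7),
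$$\alpha_N(\nu,0)\ge w^N(cm)^{\eta N}\frac{c'}{2\sqrt N}.$$
Each case gives a bound of the stated form. ∎

## D The Width Theorems

When $\sigma^2=\mathrm{Var}_DX>0$, the minimizer defining $s_D(Q)$ is
$$\beta_Q=[\mathrm{Cov}_D(Q\cdot Z,X)]_+/\sigma^2,$$
which is bounded in $Q$. Let $R_Q$ be $Q\cdot Z-\beta_QX$ minus its mean under $D$. Then
$$\mathbb E_D[R_QX]\le0,\qquad \mathbb E_D[R_Q\,Q\cdot Z]=\mathbb E_DR_Q^2=s_D(Q)^2. \tag{10}$$

### D.1 The Converse

*Proof of Theorem 3(i).* Assume $\eta<1$ and put $\theta=1-\eta/3$. Let $\mathcal K$ be the compact set of functions $u$ on the support of $D$ with
$$\mathbb E_Du=0,\qquad \mathbb E_Du^2\le1,\qquad \mathbb E_D[uX]\le0.$$
It contains zero, and by (10) it contains $R_Q/s_D(Q)$ whenever $s_D(Q)>0$. Since $s_D\le1/2$, a finite $\eta/3$-net $\mathcal N\subset\mathcal K$ in $L^2(D)$ satisfies
$$\max_{u\in\mathcal N}\theta\,\mathbb E_D[u\,Q\cdot Z]\ge s_D(Q)-\eta/2\qquad\text{for all }Q. \tag{11}$$

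Fix $u\in\mathcal N$ and $t>0$. Define
$$E_N=(1+v_N)D,\qquad v_N=\theta r_Nu-t(X-\mu_D)/\sqrt N.$$
For large $N$ these are probability laws, and they converge to $D$. Uniformly in $Q$,
$$\mu_{E_N}\le\mu_D-\frac{t\sigma^2}{\sqrt N},\qquad L_{E_N}(Q)=L_D(Q)+\theta r_N\mathbb E_D[u\,Q\cdot Z]+o(r_N). \tag{12}$$

Let $B_N$ be the event in (4) for $E_N$. Theorem 5 gives $\Pr_{E_N}(B_N)\le Ce^{-\Lambda_N}$. Under $D$, the log-likelihood ratio $-\sum_i\log(1+v_N(Z_i))$ has mean at most $(\theta^2+o(1))\Lambda_N$ and variance $O(\Lambda_N)$. It is therefore at most $\theta\Lambda_N$ with probability tending to one. Hence
$$\Pr\nolimits_D(B_N)\le o(1)+Ce^{-(1-\theta)\Lambda_N}\longrightarrow0.$$

Exclude these finitely many events and the event $\{G<\mu_D-t\sigma^2/\sqrt N\}$. On what remains, $U_N(Q)\ge L_{E_N}(Q)$ for all $Q$ and all $u\in\mathcal N$. Also, $\sup_Q|\widehat L(Q)-L_D(Q)|=o_p(r_N)$. By (11) and (12), the claimed inequality fails with probability at most
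$$\Pr\nolimits_D\{G<\mu_D-t\sigma^2/\sqrt N\}+o(1).$$
By (1), $\sqrt N(G-\mu_D)$ is tight. Let $N\to\infty$ and then $t\to\infty$. ∎

### D.2 Localizing the Confidence Set

Agrawal (2020, Theorem I.3) proves that $\mathbb E_E\exp\{\theta N\,\mathrm{KL}(\widehat D\|E)\}\le(1-\theta)^{-(J-1)}$ for $0\le\theta<1$. Every $E\in\mathcal C_N$ has $\pi(E;S)>\alpha_N\ge0$. Thus $\mathrm{KL}(\widehat D\|E)$ is finite, and Markov's inequality gives
$$\theta N\,\mathrm{KL}(\widehat D\|E)\le\log\frac1{\alpha_N(E,\epsilon_N)}+J\log\frac1{1-\theta}\qquad(0<\theta<1). \tag{13}$$

From now on, fix a sample sequence with $\widehat D\to D$, which holds almost surely.

**Lemma 8 (Localization).** *Suppose $\mu_D<1$ and $E_N\in\mathcal C_N$, and let $\nu_N$ be the law of $X$ under $E_N$. Suppose there are distinct $x,x'<1$, each of which either has positive probability as a value of $X$ under $D$ or has $\nu_N$-mass bounded away from zero. Then $E_N\to D$.*

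*Proof.* By (1), $\limsup\mu_{E_N}\le\mu_D<1$. Put $k_N=\mathrm{KL}(\widehat D\|E_N)<\infty$ and $m_N=\min\{\nu_N(x),\nu_N(x')\}$.

If a value $t$ has empirical frequency $f$, data processing gives $k_N\ge f\log(1/\nu_N(t))-\log2$. The hypothesis therefore implies, for some $C_1\ge1$ and all large $N$,
$$\log(1/m_N)\le C_1(1+k_N).$$
Apply (13) with $\theta=1/2$ and Proposition 6 with $\eta=1/(4C_1)$. This gives
$$k_N\le2C+2\eta\log(1/m_N)+o(1)\le2C+\tfrac12(1+k_N)+o(1).$$

Hence $k_N$ is bounded and $m_N$ is bounded away from zero. Every limit point of $\nu_N$ is then regular, so Theorem 5 and compactness give $\alpha_N\ge c/\sqrt N$. A second application of (13) yields $k_N=O((\log N)/N)$, and $E_N\to D$ follows. ∎

### D.3 Attainment

*Proof of Theorem 3(ii).* The lower bound follows from part (i) and Proposition 2.

For the upper bound, take any $E_N\in\mathcal C_N$. Since $D$ is regular, Lemma 8 gives $E_N\to D$. Theorem 5 then gives $\alpha_N(E_N,\epsilon_N)\ge ce^{-\Lambda_N}$. Since $\theta<1$ is arbitrary in (13),
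$$\mathrm{KL}(\widehat D\|E_N)\le(1+o(1))\Lambda_N/N.$$

Taylor's theorem gives $a\log(a/b)-a+b\ge(a-b)^2/(2\max\{a,b\})$. Summing over $\mathcal Z$ and applying Cauchy–Schwarz, we obtain, uniformly in $Q$,
$$\sum_z\{E_N(z)-\widehat D(z)\}R_Q(z)\le\Big(2\,\mathrm{KL}(\widehat D\|E_N)\sum_z\max\{E_N(z),\widehat D(z)\}R_Q(z)^2\Big)^{1/2}\le(s_D(Q)+o(1))\,r_N.$$

The difference $L_{E_N}(Q)-\widehat L(Q)$ equals the left side plus $\beta_Q(\mu_{E_N}-\widehat L(P))$. By (1) and $\beta_Q\ge0$, this last term is at most $C/\sqrt N=o(r_N)$. Since the sequence $E_N$ was arbitrary, the estimate holds for the supremum in (3).

Finally, $\widehat L(P)-\widehat L(Q)\le\mathrm{TV}(P,Q)$, so the other term in (3) satisfies
$$[G-\mathrm{TV}(P,Q)]_+\le\widehat L(Q)+C_\delta/\sqrt N. \tag{14}$$
This completes the upper bound. ∎

*Proof of Theorem 4.* Regular laws are covered by Theorem 3. If $X$ is constant, then $\mu_{\widehat D}\le G$ and $\pi(\widehat D;S)=1$. Thus $\widehat D\in\mathcal C_N$ and $U_N^*\ge\widehat L$, which settles the case $X\equiv1$.

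It remains to treat laws under which $X\in\{a,1\}$, with $\rho=D(X=1)\in[0,1)$. Let $E_N\in\mathcal C_N$ converge to $E_\infty$ along a subsequence. If $E_\infty$ charged a value of $X$ outside $\{a,1\}$, Lemma 8 would give $E_\infty=D$, a contradiction. So $X\in\{a,1\}$ under $E_\infty$. Since $\mu_{E_\infty}\le\mu_D$, we also have $E_\infty(X=1)\le\rho$.

**Critical laws.** Suppose $\rho>0$. The preceding facts give
$$L_{E_\infty}(Q)\le\rho+(1-\rho)\bar\ell_a(Q)\qquad\text{for all }Q.$$
Compactness and (14) yield the uniform upper limit. Theorem 1 gives the matching lower limit for every rule in $\mathcal G_N(0)$, because $\mathrm{CP}(k-1)\to\rho$.

**Constant laws.** Suppose $\rho=0$. The law $\nu_N$ of $X$ under $E_N$ then satisfies $\nu_N(a)\to1$. Decompose $\nu_N$ into laws with mean $\mu_{E_N}$ and at most two support points. Let $\lambda$ be the normalized sum of the components that charge $a$. Their total weight is at least $\nu_N(a)$, so $\nu_N\ge\nu_N(a)\lambda$.

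If $\mu_{E_N}\ge a$, then $\lambda$ is supported in $[a,1]$. Each of its samples has $G\ge G(a,\dots,a)\ge\mu_{E_N}$, where the second inequality holds because $E_N\in\mathcal C_N$. Thus $\Delta(\lambda^N)=\delta$. If $\mu_{E_N}<a$, then $\lambda$ is supported in $[0,a]$ and (8) applies. In both cases (7) gives
$$\alpha_N(E_N,0)\ge\nu_N(a)^N\kappa(1-a)/\sqrt N=e^{-o(N)}.$$
By (13), $E_\infty=D$. Together with (14), this proves consistency.

**The final equivalence.** If $\mathbf 1\notin\mathcal Z$, there are no critical laws. If $z\mapsto P\cdot z$ is injective, the critical limit equals $L_D(Q)$.

Otherwise, there are $z,z'\in\mathcal Z_a$ for some $a<1$, and a coordinate $j$ with $z_j<z'_j$. Under $D=(\delta_z+\delta_{\mathbf 1})/2$, the optimal limit at the point posterior on $j$ exceeds its risk by at least $(z'_j-z_j)/2$. No rules in $\mathcal G_N(0)$ are consistent at this law. ∎
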